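\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{ocp}{Optimal Control Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tg}{\mathcal{T}_0}
\newcommand{\Dat}{\mathcal{D}}

\title[Time-optimal controls for a trait-structured chemostat]{A short existence proof for time-optimal controls in a trait-structured Monod chemostat with small mutation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a theorem of Alvarez-Latuz, Bayen and Coville on a trait-structured chemostat with Monod kinetics. Fix a threshold above the least half-saturation constant. If the mutation rate is small enough, some admissible dilution rate brings the mean half-saturation constant permanently below this threshold in minimal time. The initial population must be non-zero and, in the absence of mutation, must contain traits below the threshold. Our proof steers the substrate exactly to a set-point and holds it there, so that a linear equation replaces the nonlinear stabilization analysis. A single contraction estimate, valid with or without mutation, gives both well-posedness and the passage to the limit in a minimizing sequence. The argument works for every positive bound on the dilution rate.
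\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
In a chemostat, microorganisms compete for a substrate which is supplied at a rate chosen by the operator \cite{SW}. This rate can therefore be used to select efficient strains. We study the following model from \cite{ABC}, in which the strains are indexed by a trait $z$ in a bounded domain $\Omega\subset\R^d$:
\begin{equation}\label{main}
\begin{dcases}
\partial_t f=\big(\mu(s(t),z)-u(t)\big)f+\alpha\Delta f & \text{for } t>0,\ z\in\Omega,\\
\dot s(t)=-\int_\Omega\mu(s(t),z)f(t,z)\,dz+u(t)\big(s_{in}-s(t)\big) & \text{for } t>0,\\
\partial_{\vec n}f=0 & \text{for } t>0,\ z\in\partial\Omega,\\
s(0)=s_0,\qquad f(0,\cdot)=f_0.
\end{dcases}
\end{equation}
The unknowns are the population density $f$ and the substrate concentration $s$. The control $u$ is the dilution rate, $s_{in}>0$ is the feed concentration, and $\alpha\ge0$ is the mutation rate. The kinetics is of Monod type,
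\[
\mu(s,z)=\frac{\bar\mu s}{r(z)+s},
\]
where $\bar\mu>0$ and $r(z)>0$ is the half-saturation constant of the trait $z$.

\subsection{Related works}
For finitely many species, Bayen and Mairet \cite{BM} studied selection in minimal time and proposed a control based on a most rapid approach to a singular arc. Stabilization by auxostat feedbacks, which regulate the substrate, is treated in \cite{BCM}. For a continuum of traits, Coville \cite{Cov} proved convergence to a multiple of the principal eigenfunction when the population persists and competition affects all traits equally. Equations of this kind become linear after multiplication by a function of time, a classical device in the study of replicator-mutator models \cite{AC,AV}.

The minimum time problem for \eqref{main} was posed by Alvarez-Latuz, Bayen and Coville, who proved that it has a solution for small $\alpha$ \cite[Theorem 1.7]{ABC}. Their proof, the only one known to us, has three parts.
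\begin{itemize}
\item Solutions are constructed by mollification, iteration, and parabolic $L^p$ and Schauder estimates.
\item For $\alpha>0$, reachability of the target is deduced from a global stabilization theorem for a nonlinear closed-loop system and from the concentration of eigenfunctions as $\alpha\downarrow0$. For $\alpha=0$, it is deduced from competitive exclusion results in the literature.
\item Minimizing sequences are handled by Schauder estimates if $\alpha>0$, and by an Aubin--Lions type lemma for measures if $\alpha=0$.
\end{itemize}
Our purpose is to prove the same theorem without these tools.

\subsection{The minimum time control problem}
Let $r_0:=\min_{\bar\Omega}r$ and $r_1:=\max_{\bar\Omega}r$, and fix $k_0\in(r_0,r_1)$. For non-zero $f\ge0$ in $L^1(\Omega)$, the mean half-saturation constant and the target set are given by
\[
\K[f]:=\frac{\int_\Omega rf}{\int_\Omega f},\qquad \Tg:=\{f \mid \K[f]\le k_0\}.
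\]
The functional $\K$ is continuous for the $L^1$ norm, and $\K[cf]=\K[f]$ for $c>0$. Given $u_{max}>0$, the set $\Uad$ of admissible controls consists of all measurable $u:\R_+\to[0,u_{max}]$. Problem (1.2) of \cite{ABC} is the following.

\begin{ocp}
Given $(s_0,f_0)$, find a control attaining
\begin{equation}\label{OCP}
T^*:=\inf_{u\in\Uad}T_u,\qquad T_u:=\inf\{T\ge0\mid f(t,\cdot)\in\Tg\text{ for all }t\ge T\},
\end{equation}
where $(s,f)$ solves \eqref{main} with the control $u$, and $\inf\emptyset=+\infty$.
\end{ocp}

\subsection{Notation and assumptions}
Throughout, $\Omega$ is bounded, open and connected with $C^1$ boundary, and $r\in C(\bar\Omega)$ is positive. We write $\R_+=[0,+\infty)$, $L^p=L^p(\Omega)$, $f(t)=f(t,\cdot)$ and $\mu(s)=\mu(s,\cdot)$. We set $\mu(s)=0$ for $s<0$. With $L:=\bar\mu/r_0$, one has
\begin{equation}\label{mu}
0\le\mu(s)\le\bar\mu\quad\text{and}\quad|\mu(s)-\mu(s')|\le L|s-s'|\qquad\text{for all }s,s'\in\R.
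\end{equation}
The primitive of a control $u$ is denoted by $U(t):=\int_0^tu$.

Let $\Delta$ be the Neumann Laplacian, defined by its quadratic form on $H^1(\Omega)$, and let $S_t:=e^{t\alpha\Delta}$. Thus $S_t$ is the identity if $\alpha=0$. We use two classical linear facts.
\begin{itemize}
\item[(N1)] $(S_t)$ extends to a strongly continuous semigroup of contractions on $L^1$ which preserve positivity and integrals. If $\alpha>0$ and $t>0$, then $S_t$ maps $L^1$ into $L^2$. See \cite[Sections 1.3, 1.4 and 2.4]{Dav}.
\item[(N2)] If $\alpha>0$ and $a\in L^\infty$, then $A=\alpha\Delta+a$ is self-adjoint in $L^2$ with compact resolvent, and $e^{tA}$ preserves positivity. The largest eigenvalue of $A$,
\[
\lambda=\max\Big\{\int_\Omega a\psi^2-\alpha\int_\Omega|\nabla\psi|^2\ \Big|\ \psi\in H^1(\Omega),\ \|\psi\|_2=1\Big\},
\]
is simple and has a positive eigenfunction. See \cite[Proposition 2.4 and Section 4.2]{AEG}.
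\end{itemize}

As in \cite{ABC}, solutions are understood in the mild sense. For $h\in L^1_{loc}(\R_+,L^1)$, the equation $\partial_tf=\alpha\Delta f+h$ with Neumann condition means that
\begin{equation}\label{mild}
f(t)=S_tf(0)+\int_0^tS_{t-\tau}h(\tau)\,d\tau\qquad\text{for all }t\ge0.
\end{equation}
A solution to \eqref{main} consists of $f\in C(\R_+,L^1)$ and a locally absolutely continuous $s$, with the given initial values, such that the first equation holds in this sense and the second holds almost everywhere. By the semigroup property, solutions on consecutive time intervals can be concatenated.

\subsection{Overview of the contribution and organization}

\subsubsection{Existence results for \eqref{main}}
In Section \ref{sec2}, we show that the state depends continuously on the primitive of the control.

\begin{proposition}\label{prop-wp}
Let $\alpha\ge0$, $s_0>0$, and $f_0\in L^1$ with $f_0\ge0$. For every $u\in\Uad$, system \eqref{main} has a unique solution. It satisfies $0<s\le\max(s_0,s_{in})$ and
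\begin{equation}\label{sandwich}
S_tf_0\le e^{U(t)}f(t)\le e^{\bar\mu t}S_tf_0\qquad\text{for all }t\ge0.
\end{equation}
If $u_n\in\Uad$ and $U_n\to U$ locally uniformly, then the corresponding solutions satisfy $f_n(t)\to f(t)$ in $L^1$ for all $t\ge0$.
\end{proposition}

\subsubsection{Target controllability results}
Let $\Dat_\alpha$ be the set of pairs $(s_0,f_0)$ such that $s_0>0$, $f_0\in L^1$, $f_0\ge0$, and
\[
\int_\Omega f_0>0\quad\text{if }\alpha>0,\qquad\qquad\int_{\{r<k_0\}}f_0>0\quad\text{if }\alpha=0.
\]
For such data, \eqref{sandwich} shows that $f(t)\neq0$, so $\K[f(t)]$ is defined for all $t$.

\begin{proposition}\label{prop-reach}
Let $u_{max}>0$ and $k_0\in(r_0,r_1)$. There is $\alpha_0>0$ such that, whenever $0\le\alpha<\alpha_0$ and $(s_0,f_0)\in\Dat_\alpha$, some $u\in\Uad$ satisfies $T_u<+\infty$.
\end{proposition}

This is proved in Section \ref{sec3}, which contains the main simplification. One of the feedbacks considered in \cite{ABC}, called (i) there, freezes $s$ at its initial value, and \cite[Section 3.1]{ABC} notes that the solution is then explicit. Its limit depends on $s_0$, whereas $\alpha_0$ must not. The reachability proof in \cite{ABC} uses another feedback, under which $s$ tends to a set-point $\sigma$ as $t\to+\infty$, and this requires a nonlinear asymptotic analysis. We observe that the extreme controls $0$ and $u_{max}$ bring $s$ \emph{exactly} to a suitable fixed $\sigma$ in finite time. Freezing $s$ from then on leaves a linear autonomous equation.

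\subsubsection{Minimum time results}
In Section \ref{sec4}, we combine the two propositions to obtain the main theorem.

\begin{theorem}\label{thm}
Let $u_{max}>0$ and $k_0\in(r_0,r_1)$. There is $\alpha_0>0$ such that, whenever $0\le\alpha<\alpha_0$ and $(s_0,f_0)\in\Dat_\alpha$, the value $T^*$ of \eqref{OCP} is finite and is attained by some $u^*\in\Uad$. The associated state satisfies $f^*(t)\in\Tg$ for all $t\ge T^*$.
\end{theorem}

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem 1.7]{ABC}. That statement assumes that $u_{max}$ is at least an explicit positive constant, that $0<s_0\le s_{in}$, and that $f_0\ge0$ is bounded below by a positive constant on $B\cap\Omega$, where $B$ is a ball centered at a minimum point of $r$. Since $r_0<k_0$, the open set $B\cap\Omega\cap\{r<k_0\}$ is non-empty. Hence such data belong to $\Dat_\alpha$ for every $\alpha\ge0$.
\end{remark}

\section{Existence of solutions to (\ref{main})}\label{sec2}

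\subsection{Reformulation of the state equation}
Suppose that $\partial_tf=\alpha\Delta f+h$ in the sense of \eqref{mild}, and let $w$ be a locally Lipschitz function of time. Then
\begin{equation}\label{rules}
\frac{d}{dt}\int_\Omega f=\int_\Omega h\quad\text{a.e.},\qquad\qquad\partial_t(wf)=\alpha\Delta(wf)+wh+\dot wf.
\end{equation}
The first rule follows by integrating \eqref{mild} over $\Omega$. For the second, fix $t$. By \eqref{mild}, the map $\tau\mapsto S_{t-\tau}f(\tau)$ is a primitive of $\tau\mapsto S_{t-\tau}h(\tau)$ on $[0,t]$. It then suffices to integrate the derivative of the product $w(\tau)S_{t-\tau}f(\tau)$ over $[0,t]$.

We use the change of unknowns of \cite[Section 2.1]{ABC}:
\[
m:=\int_\Omega f,\qquad M:=s+m-s_{in},\qquad g:=e^Uf.
\]
Let $u$ be any locally bounded measurable function, and suppose that the first equation of \eqref{main} holds. By the first rule in \eqref{rules}, the equation for $s$ is equivalent to $\dot M=-uM$, that is, to
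\begin{equation}\label{mass}
M(t)=M_0e^{-U(t)},\qquad M_0:=s_0+\int_\Omega f_0-s_{in}.
\end{equation}
By the second rule with $w=e^{\pm U}$, system \eqref{main} is therefore equivalent to $g=\Phi_Ug$, where
\begin{equation}\label{fix}
(\Phi_Ug)(t):=S_tf_0+\int_0^tS_{t-\tau}\big[\mu(s(\tau))g(\tau)\big]\,d\tau,\qquad s:=s_{in}+e^{-U}\Big(M_0-\int_\Omega g\Big).
\end{equation}
The control now appears only through $U$.

\subsection{Proof of Proposition \ref{prop-wp}}
Fix $T>0$ and set $R:=e^{\bar\mu T}\|f_0\|_1$. Let $u,\tilde u\in\Uad$, let $g,\tilde g\in C([0,T],L^1)$ be bounded in norm by $R$, and define $s,\tilde s$ by \eqref{fix}. Since $U,\tilde U\ge0$, at each time we have
\[
|s-\tilde s|\le\|g-\tilde g\|_1+(|M_0|+R)\,|U-\tilde U|.
\]
With $C:=\bar\mu+LR(1+|M_0|+R)$, it follows from \eqref{mu} that
\[
\|\mu(s)g-\mu(\tilde s)\tilde g\|_1\le\bar\mu\|g-\tilde g\|_1+LR|s-\tilde s|\le C\big(\|g-\tilde g\|_1+|U-\tilde U|\big).
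\]
In Bielecki's weighted norm $\|g\|_*:=\max_{[0,T]}e^{-2Ct}\|g(t)\|_1$, this gives
\begin{equation}\label{contr}
\|\Phi_Ug-\Phi_{\tilde U}\tilde g\|_*\le\tfrac12\|g-\tilde g\|_*+\tfrac12\max_{[0,T]}|U-\tilde U|.
\end{equation}

Let $X$ be the non-empty closed set of all $g\in C([0,T],L^1)$ with $S_tf_0\le g(t)\le e^{\bar\mu t}S_tf_0$ on $[0,T]$. Its elements are bounded in norm by $R$. For $g\in X$, positivity of the semigroup gives
\[
S_tf_0\le(\Phi_Ug)(t)\le\Big(1+\int_0^t\bar\mu e^{\bar\mu\tau}\,d\tau\Big)S_tf_0=e^{\bar\mu t}S_tf_0.
\]
Thus $\Phi_U$ is a contraction of $X$ into itself, and it has a fixed point in $X$.

By Gr\"onwall's inequality, every fixed point of $\Phi_U$ in $C([0,T],L^1)$ is bounded in norm by $R$. So \eqref{contr} applies to any fixed points $g$ of $\Phi_U$ and $\tilde g$ of $\Phi_{\tilde U}$, and yields
\[
\|g-\tilde g\|_*\le\max_{[0,T]}|U-\tilde U|.
\]
Since $T$ is arbitrary and $f=e^{-U}g$, we have proved existence, uniqueness, \eqref{sandwich} and the convergence statement.

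Finally, $\dot s\ge-(Lm+u_{max})s$ as long as $s\ge0$, so $s$ stays positive. From $\int_\Omega g\ge\int_\Omega f_0$ and \eqref{fix}, we get $s\le s_{in}+e^{-U}(s_0-s_{in})\le\max(s_0,s_{in})$. \qed

\section{Target controllability with Monod's kinetics}\label{sec3}
In this section, we fix
\begin{equation}\label{sigma}
\sigma:=\min\Big(\frac{s_{in}}2,\frac{u_{max}}{8L}\Big),\qquad a:=\mu(\sigma),\qquad A:=\alpha\Delta+a.
\end{equation}
The set-point $\sigma$ depends neither on $\alpha$ nor on the initial data. When $\alpha=0$, the operator $e^{tA}$ is multiplication by $e^{ta}$ in $L^1$.

\subsection{Selection at a constant substrate concentration}
We first treat the linear equation. The lower bound on $\lambda$ below is the usual test function argument, also used in \cite[Lemma 4.1]{ABC}.

\begin{lemma}\label{lem}
There is $\alpha_0>0$ such that $\K[e^{tA}v_0]<k_0$ for all large $t$, whenever $v_0\ge0$ and one of the following holds:
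\begin{itemize}
\item[(a)] $0<\alpha<\alpha_0$, $v_0\in L^2$ and $v_0\ne0$;
\item[(b)] $\alpha=0$, $v_0\in L^1$ and $\int_{\{r<k_0\}}v_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Set $a^*:=\max_{\bar\Omega}a=\bar\mu\sigma/(r_0+\sigma)$, $c:=a^*/(r_1+\sigma)$ and $\delta:=c(k_0-r_0)$. Then
\begin{equation}\label{gap}
a^*-a=a^*\,\frac{r-r_0}{r+\sigma}\ge c\,(r-r_0).
\end{equation}
Choose a smooth function $\psi$ with $\|\psi\|_2=1$ and with compact support in the non-empty open set $\{z\in\Omega\mid a(z)>a^*-\delta/2\}$. Define
\[
\alpha_0:=\frac{\delta}{2\|\nabla\psi\|_2^2}.
\]
Let $0<\alpha<\alpha_0$, and let $\lambda$ and $\varphi>0$ be the eigenvalue and eigenfunction in (N2), with $\|\varphi\|_2=1$. Inserting $\psi$ in the variational formula gives $\lambda>a^*-\delta$. Testing $A\varphi=\lambda\varphi$ against the constant $1$ gives $\int_\Omega a\varphi=\lambda\int_\Omega\varphi$. Hence, integrating \eqref{gap} against $\varphi/\int_\Omega\varphi$, we obtain
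\[
c\,(\K[\varphi]-r_0)\le a^*-\lambda<\delta,\qquad\text{so that}\qquad\K[\varphi]<k_0.
\]
Expansion in an orthonormal basis of eigenfunctions of $A$ shows that $e^{-\lambda t}e^{tA}v_0\to\big(\int_\Omega v_0\varphi\big)\varphi$ in $L^2$, hence in $L^1$, as $t\to+\infty$. Since $\int_\Omega v_0\varphi>0$, we conclude that $\K[e^{tA}v_0]\to\K[\varphi]<k_0$.

(b) Let $\theta:=\bar\mu\sigma/(k_0+\sigma)$. The function $a-\theta$ has the same sign as $k_0-r$, so
\[
e^{-\theta t}\int_\Omega(k_0-r)e^{ta}v_0\ge\int_{\{r<k_0\}}(k_0-r)e^{t(a-\theta)}v_0-(r_1-k_0)\|v_0\|_1.
\]
The right-hand side tends to $+\infty$ by monotone convergence. The left-hand side is thus positive for large $t$, which means that $\K[e^{ta}v_0]<k_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-reach}}
Take $\alpha_0$ from Lemma \ref{lem}, and let $0\le\alpha<\alpha_0$ and $(s_0,f_0)\in\Dat_\alpha$. At any time when $M\le s_{in}$ and $0\le s\le\sigma$, we have $m\le2s_{in}$ and, by \eqref{sigma}, $\mu(s)\le L\sigma\le u_{max}/8$. At such a time,
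\begin{equation}\label{room}
\int_\Omega\mu(s)f\le\frac{u_{max}s_{in}}4\qquad\text{and}\qquad s_{in}-s\ge\frac{s_{in}}2.
\end{equation}
We construct the control in three steps.

\smallskip
\noindent\textit{Step 1: Removing the excess mass.}
Take $u=u_{max}$ up to a time $t_1>0$ such that $M_0e^{-u_{max}t_1}\le s_{in}$. By \eqref{mass}, we have $M\le s_{in}$ on $[t_1,+\infty)$ for every non-negative, locally bounded continuation of $u$.

\smallskip
\noindent\textit{Step 2: Reaching the set-point.}
If $s(t_1)<\sigma$, keep $u=u_{max}$. By \eqref{room}, $\dot s\ge u_{max}s_{in}/4$ as long as $s\le\sigma$. If $s(t_1)>\sigma$, switch to $u=0$. Then $m$ is non-decreasing and, since $\mu$ increases with $s$, we have $\dot s\le-m(t_1)\min_{\bar\Omega}a<0$ as long as $s\ge\sigma$. In all cases, $s(t_2)=\sigma$ at some finite time $t_2\ge t_1$.

\smallskip
\noindent\textit{Step 3: Holding the set-point.}
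By \eqref{sandwich}, (N1) and $t_2>0$, the function $v_0:=f(t_2)$ satisfies the assumptions of Lemma \ref{lem}. For $t\ge t_2$, let
\[
v(t):=e^{(t-t_2)A}v_0,\qquad w(t):=1+\frac1{s_{in}-\sigma}\int_{t_2}^t\int_\Omega a\,v(\tau)\,dz\,d\tau.
\]
Then $v\ge0$, and $\partial_tv=\alpha\Delta v+av$ by Duhamel's formula. Extend the state and the control to $t\ge t_2$ by
\[
s:=\sigma,\qquad f:=\frac vw,\qquad u:=\frac{\dot w}w=\frac1{s_{in}-\sigma}\int_\Omega af.
\]
The second rule in \eqref{rules}, with the multiplier $1/w$, gives $\partial_tf=\alpha\Delta f+(a-u)f$. The equation for $s$ holds because $u(s_{in}-\sigma)=\int_\Omega af$. Since $w(t_2)=1$, we have obtained a solution to \eqref{main} on $\R_+$.

On $[t_2,+\infty)$, the control is continuous and non-negative, so $M\le s_{in}$ by Step 1. Then \eqref{room} gives $u\le u_{max}/2$ there, and therefore $u\in\Uad$. Finally, $\K[f(t)]=\K[v(t)]<k_0$ for all large $t$ by Lemma \ref{lem}. Thus $T_u<+\infty$. \qed

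\begin{remark}
This control does not wash the population out. Indeed, $\int_\Omega v$ is non-decreasing, so $w(t)\to+\infty$. Hence $M(t)=M(t_2)/w(t)\to0$ and $m(t)\to s_{in}-\sigma>0$.
\end{remark}

\section{Existence of an optimal control}\label{sec4}
The last step is the direct method. That weak convergence of scalar controls implies strong convergence of the states is a principle going back to Ball, Marsden and Slemrod \cite{BMS}. In our setting, it is provided by Proposition \ref{prop-wp}.

\begin{proof}[Proof of Theorem \ref{thm}]
Take $\alpha_0$ from Proposition \ref{prop-reach}, so that $T^*<+\infty$, and choose $u_n\in\Uad$ with $T_{u_n}\to T^*$. The primitives satisfy
\[
U_n(0)=0,\qquad0\le U_n(t)-U_n(\tau)\le u_{max}(t-\tau)\quad\text{for }0\le\tau\le t.
\]
By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\R_+$ to a function $U^*$ with the same properties. Such a function is the primitive of some $u^*\in\Uad$. Let $(s^*,f^*)$ be the associated solution.

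Fix $t>T^*$. For large $n$, we have $t>T_{u_n}$, and so $\K[f_n(t)]\le k_0$. By Proposition \ref{prop-wp}, $f_n(t)\to f^*(t)\neq0$ in $L^1$ along the subsequence, whence $\K[f^*(t)]\le k_0$. By continuity in time, this also holds at $t=T^*$. Thus $f^*(t)\in\Tg$ for all $t\ge T^*$, and $T_{u^*}=T^*$.
\end{proof}

\section{Concluding remarks and perspectives}
We have derived \cite[Theorem 1.7]{ABC} from the linear facts (N1)--(N2), the contraction estimate \eqref{contr} and an explicit control. The proof gives a formula for $\alpha_0$, allows any $u_{max}>0$, and enlarges the set of initial data. The condition that remains when $\alpha=0$ is necessary unless $f_0$ already lies in the target. Indeed, by \eqref{sandwich}, $f(t)$ then has the same zero set as $f_0$. If $f_0\notin\Tg$ vanishes on $\{r<k_0\}$, it follows that $\K[f(t)]>k_0$ for every time and every control.

The H\"older regularity of solutions and the stabilization by auxostat feedbacks studied in \cite{ABC} are of independent interest. They are neither used nor reproved here. Our argument does not describe the optimal control, and it would be interesting to know how close to $T^*$ one can come by optimizing the set-point in Section \ref{sec3}.

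\end{document}
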